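\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{How Many Networks Does the Degree-Distribution Model Need?\\ Sharp Bounds on Estimability in the $1$K Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $1$K model is the exponential family on graphs with $n$ nodes whose sufficient statistic is the degree distribution. Its maximum likelihood estimator (MLE) never exists for one network, although two well-chosen networks are enough. We show that independent observations from the model itself do much worse. For every fixed $\delta>0$, with fewer than $(1-\delta)\pi\sqrt{n\log n/32}$ observations the probability that the MLE exists tends to zero as $n\to\infty$, uniformly over all parameter values. An explicit parameter shows that the constant is best possible. For every sample size we also find, asymptotically, the largest expected number of distinct observed degrees, which counts the estimable parameters. For one network it is $(1+o(1))\sqrt{2n\log n}$.
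\end{abstract}

\section{Introduction and background}

\paragraph{Introduction.}
Sadeghi and Rinaldo \cite{SR} introduced the $1$K model, an exponential random graph model with one parameter for each possible degree. They showed that the parameter of a degree cannot be estimated unless that degree is observed, and that the MLE does not exist for a single network. They also gave a graph that has every degree except zero. For large $n$, this graph and its complement form a sample for which the MLE exists. The geometry of the model is therefore hardly an obstacle, and what matters is which degrees the model actually generates.

On this question, \cite{SR} proves that one network has $O(\sqrt{n\log n})$ distinct degrees in expectation when the natural parameter $\alpha$ is zero. In that case the model is uniform, an isolated node has probability at most $n2^{1-n}$, and the MLE needs exponentially many observations. We determine how much better the other parameter values can be.

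Related work treats different questions. Czabarka et al.\ \cite{CRSSS} bound the number of non-zero bi-degree statistics of an arbitrary graph. Rinaldo, Petrovi\'c and Fienberg \cite{RPF} study the existence of the MLE in the beta model. Bogdan, Bosy and Skalski \cite{BBS} obtain sample size thresholds for its existence in other discrete exponential families by coupon collecting. The closest results on typical graphs are those of Chatterjee and Diaconis \cite{CD}, who show that dense models with finitely many star counts behave like mixtures of Erd\H{o}s--R\'enyi graphs, and of Mukherjee \cite{Muk}, who describes the limiting degree distributions of sparse models given by a fixed function of the degrees. Both restrict how the parameters depend on $n$. They also work at the scale of large deviations, which does not show whether a given degree occurs at even one node.

\paragraph{Contributions.}
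We consider $m$ iid observations from the $1$K model and let $n\to\infty$. The parameter $\alpha$ may depend on $n$ and $m$ in any way.

Our main result, Theorem \ref{thm:mle}, is that the best possible threshold for the existence of the MLE is
\[
m_*=\pi\sqrt{\frac{n\log n}{32}} .
\]
For fixed $\delta>0$ and $m\le(1-\delta)m_*$, the MLE exists with probability $o(1)$, uniformly in $\alpha$. For $m\ge(1+\delta)m_*$ and an explicit $\alpha$, it exists with probability $1-o(1)$.

Let $N_m$ be the number of distinct degrees in the sample. As in \cite{SR}, we take it as the count of estimable parameters. Theorem \ref{thm:count} states that, for every $m=m(n)\geq1$,
\[
\sup_\alpha\EE_\alpha N_m=(1+o(1))\,n\,U\Big(m\sqrt{2\log n/n}\Big),
\]
where $U:(0,\infty)\to(0,1)$ is the increasing function defined by
\begin{equation}\label{eq:U}
U\Big(\int_0^\beta t\tan t\,dt\Big)=\sin\beta-\beta\cos\beta,\qquad 0<\beta<\pi/2 .
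\end{equation}
Since $U(\lambda)\sim\lambda$ as $\lambda\to0$, the value for $m=1$ is asymptotic to $\sqrt{2n\log n}$. Thus no parameter value improves the order of the bound that \cite{SR} obtains at $\alpha=0$.

Both results come from a covering problem. Place the degree $k$ at the angle $\arcsin\sqrt{k/(n-1)}$. Away from the ends of $[0,\pi/2]$, we show that one network can essentially cover only an arc of length $\sqrt{2\log n/n}$, whatever $\alpha$ is. We then construct parameters for which it covers such an arc completely, at a random position with any prescribed continuous positive density.

\paragraph{Basic definitions and concepts.}
Put $\nu=n-1$. For a simple labelled graph $g$ with $n$ nodes, let $d(g)=(d_1,\dots,d_n)$ be its degree sequence and $n_k(g)$ its number of nodes of degree $k$. The $1$K model is
\[
\PP_\alpha(g)=\frac1Z\prod_{k=0}^{\nu}w_k^{\,n_k(g)}=\frac1Z\prod_{i=1}^n w_{d_i},\qquad w_k=e^{\alpha_k},
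\]
where $\alpha_0,\dots,\alpha_{\nu-1}\in\mathbb R$ and $\alpha_\nu=0$. Multiplying all the weights $w_k$ by a constant does not change the model.

For $p\in(0,1)$ we write $q=1-p$, $\mu=\nu p$, $V=\nu pq$, and
\[
D_p(k)=k\log\frac{k}{\mu}+(\nu-k)\log\frac{\nu-k}{\nu-\mu},\qquad 0\le k\le\nu .
\]
With $y=|k-\mu|$, we have the standard bounds
\begin{equation}\label{eq:D}
\max\Big\{\frac{2y^2}{\nu},\ \frac{y^2}{2(V+y)},\ k\log\frac{k}{e\mu}\Big\}\le D_p(k)\le\frac{y^2}{V}.
\end{equation}
If $h$ is the binary entropy function and $k$ is an integer, then
\begin{equation}\label{eq:binom}
\frac1n e^{\nu h(k/\nu)}\le\binom\nu k\le e^{\nu h(k/\nu)},\qquad p^kq^{\nu-k}=e^{-\nu h(k/\nu)-D_p(k)} .
\end{equation}

The \emph{angle} of the degree $k$ is $\theta_k=\arcsin\sqrt{k/\nu}$, and we always match $\theta\in(0,\pi/2)$ with $p=\sin^2\theta$. Differentiation in $\theta$ gives
\[
D_p(k)=4\nu\int_{\theta_k}^{\theta}\frac{\sin(t-\theta_k)\sin(t+\theta_k)}{\sin 2t}\,dt .
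\]
Hence $D_p(k)$ increases as $\theta$ moves away from $\theta_k$. With $r=\sqrt{\log n/(2n)}$, it also follows that
\begin{align}
D_p(k)&=(1+o(1))\Big(\frac{\theta-\theta_k}{r}\Big)^2\log n &&\text{if }|\theta-\theta_k|=o(\min\{\theta_k,\tfrac\pi2-\theta_k\}),\label{eq:angle}\\
D_p(k)&\le\Big(\frac{\theta-\theta_k}{r}\Big)^2\log n &&\text{if $\theta$ lies between $\theta_k$ and $\pi/4$}.\label{eq:inner}
\end{align}
Notice that
\begin{equation}\label{eq:mstar}
m_*\cdot\frac{4r}{\pi}=\frac12\log n .
\end{equation}
Throughout, $n$ is large and $\eps\in(0,1/10]$ is fixed. Asymptotic estimates may depend on $\eps$ but are uniform in $\alpha$. A quantity is \emph{negligible} if it is $O(n^{-C})$ for every $C$.

\paragraph{Structure of the paper.}
Section 2 bounds the spread of the degrees for arbitrary parameters. Section 3 constructs the extremal parameters. Section 4 proves the two theorems.

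\section{The $1$K model with arbitrary parameters}

\paragraph{Counting graphs with given degrees.}
For $d\in\{0,\dots,\nu\}^n$, let $\cN(d)$ be the number of graphs with degree sequence $d$. Let $p=\sum_id_i/(n\nu)$ be the \emph{density} of $d$, and put
\[
M(d)=\prod_{i=1}^n\binom\nu{d_i}p^{d_i/2}q^{(\nu-d_i)/2}.
\]
Replacing $p$ by any other number in $(0,1)$ can only decrease this product.

We use the following theorem, conjectured and partly proved by McKay and Wormald and completed by Liebenau and Wormald \cite[Conjecture 1.2 and Corollary 1.5]{LW}. There is an absolute constant $\eta\in(0,1/4)$ such that, uniformly over all $d$ with even sum, $\min\{\mu,\nu-\mu\}\ge1$ and $\max_i|d_i-\mu|\le L:=n^\eta\sqrt V$,
\begin{equation}\label{eq:LW}
\cN(d)=(1+o(1))\sqrt2\,e^{(1-\gamma^2)/4}M(d),\qquad \gamma=\frac1{\nu V}\sum_i(d_i-\mu)^2 .
\end{equation}
Arbitrary weights could favour sequences outside this range, so we need two upper bounds for such sequences.

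\begin{lemma}\label{lem:crude}
For every $d$, $\cN(d)\le(2n)^nM(d)$.
\end{lemma}

\begin{proof}
Assume $\cN(d)>0$. Choose a uniform graph with degree sequence $d$ and, independently, a uniform ordered pair $(I,J)$ of distinct nodes. Let $Y$ indicate whether they are adjacent. Subadditivity of the entropy $H$ gives $\log\cN(d)\le\binom n2H(Y\mid I,J)$, and also
\[
H(Y\mid I,J)\le 2H(I\mid Y)+H(Y)-H(I,J)=2H(Y\mid I)-H(Y)+\log(n/\nu).
\]
Thus $\log\cN(d)\le\nu\sum_ih(d_i/\nu)-\binom n2h(p)+n/2$. Now apply \eqref{eq:binom}.
\end{proof}

Call the node $i$ an \emph{outlier} if $|d_i-\mu|>L$. The next proof moves one end of an edge at a time, an operation also used in \cite{LW}.

\begin{lemma}\label{lem:switch}
Fix $C>0$. For large $n$, every $d$ with $\min\{\mu,\nu-\mu\}\ge1$ and $\sum_i(d_i-\mu)^2\le Cn^2\log n$ satisfies
\[
\cN(d)\le2M(d)\exp\Big\{\frac18\sum_{i\text{ outlier}}D_p(d_i)\Big\}.
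\]
\end{lemma}

\begin{proof}
Assume $\cN(d)>0$. If $\Delta=d_i-d_j-1\ge1$, a \emph{move} replaces $(d_i,d_j)$ by $(d_i-1,d_j+1)$, giving a sequence $d'$. It preserves $p$ and decreases $\sum_k(d_k-\mu)^2$. Its \emph{cost} is the decrease in $\log(\cN/M)$. By \eqref{eq:LW}, $\cN\le2M$ when there are no outliers. It therefore suffices to remove the outliers at a total cost of $o(\sum_{i\text{ outlier}}D_p(d_i))$.

Put $x=d_j+1$ and $z=n-d_i$, so that $x+z+\Delta=n$. Then
\begin{equation}\label{eq:Mratio}
\frac{M(d')}{M(d)}=\Big(1+\frac\Delta x\Big)\Big(1+\frac\Delta z\Big)=1+\frac{\Delta}{xz/n}.
\end{equation}
For a graph $g$, let $s(g)$ count the nodes other than $i,j$ that are adjacent to $j$ but not to $i$. If $d(g)=d$, there are $s(g)+\Delta+1$ nodes $k\ne i,j$ adjacent to $i$ but not to $j$. Replacing the edge $ik$ by $jk$ gives a graph $g'$ with degrees $d'$ and $s(g')=s(g)+1$. Each $g'$ arises in $s(g')$ ways. If $\bar s$ is the average of $s(g)$ over the graphs with degrees $d$, Jensen's inequality gives
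\begin{equation}\label{eq:Nratio}
\cN(d')\ge\sum_{g:\,d(g)=d}\frac{s(g)+\Delta+1}{s(g)+1}\ge\cN(d)\Big(1+\frac{\Delta}{\bar s+1}\Big).
\end{equation}
By taking subsequences and complements, we need only consider two cases.

1) \emph{$p\to0$.} While there is an outlier, let $i$ have the largest degree and $j$ the smallest. Charge the move to whichever of them is farther from $\mu$, and let $y>L$ be that distance. Then $\Delta\le2y$, $z\ge n-\mu-y$ and $\bar s+1\le x$. By \eqref{eq:Mratio} and \eqref{eq:Nratio}, the cost is at most
\begin{equation}\label{eq:cost}
\log\Big(1+\frac{\kappa y}{n-\mu-y}\Big)
\end{equation}
with $\kappa=2$.

2) \emph{$p$ tends to a limit in $(0,1)$.} Let $d_i=\mu+y$ with $y>L$. All but $o(n)$ nodes $j$ satisfy $|d_j-\mu|\le\sqrt n\log n$. For any $g$ with degrees $d$, the sum of $s(g)$ over these $j$ is at most the total degree of the non-neighbours of $i$. This is at most $z\mu+\sum_k|d_k-\mu|=z\mu+o(n^2)$. So one such $j$ has $\bar s+1\le s_0+\zeta$, where $s_0=xz/n$ and $0\le\zeta=o(n)$. The cost of this move is at most
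\[
\log\frac{1+\Delta/s_0}{1+\Delta/(s_0+\zeta)}=\log\Big(1+\frac{\Delta\zeta}{s_0(s_0+\Delta+\zeta)}\Big).
\]
Here $\Delta\le2y$, $s_0=\Omega(z)$ and $s_0+\Delta=\Omega(z+\Delta)=\Omega(n)$. Thus \eqref{eq:cost} holds with $\kappa=o(1)$, and we charge the move to $i$. Outliers below $\mu$ are then removed in the same way in the complement.

In both cases no new outlier appears, and no outlier moves away from $\mu$. Consider an outlier with initial degree $k$ and initial distance $y_0=|k-\mu|$. If $y_0\le(n-\mu)/2$, its charges \eqref{eq:cost} sum to $O(\kappa y_0^2/n)$. Otherwise, since $\log(1+t)\le\sqrt t$, they sum to at most $\sum_{z=1}^n\sqrt{\kappa n/z}=O(\sqrt\kappa\,n)$. Either way the total is $O(\sqrt\kappa\,y_0^2/n)$.

In case 2 this is $o(D_p(k))$ by the first bound in \eqref{eq:D}. In case 1 we have $y_0^2/n=o(D_p(k))$ uniformly: use the second bound in \eqref{eq:D} when $y_0=o(n)$ and the third when $y_0=\Omega(n)$.
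\end{proof}

\paragraph{The spread of the degrees.}
Let $C_0$ be a sufficiently large absolute constant. We call a graph \emph{tame} if there are a number $p\in(0,1)$ and a set $B$ of at least $n-1$ nodes such that
\begin{enumerate}
\item[(i)] $\sum_{i\in B}D_p(d_i)\le C_0n\log n$;
\item[(ii)] if $V\ge n^{1/3}$, then $D_p(d_i)\le\log^3n$ for all $i\in B$, and $D_p(d_i)>(1+\eps)\log n$ for at most $n^{1/2-\eps/3}$ nodes $i\in B$.
\end{enumerate}
The exceptional node allows for parity. If $n$ is odd, some node must have even degree, however small the weights of the even degrees are.

\begin{prop}\label{prop:tame}
The probability that a graph drawn from $\PP_\alpha$ is not tame is negligible, uniformly in $\alpha$.
\end{prop}

\begin{proof}
By \eqref{eq:binom} we may write
\begin{equation}\label{eq:a}
a_p(k):=w_k\binom\nu kp^{k/2}q^{(\nu-k)/2}=v_ke^{-D_p(k)/2},\qquad v_k=w_k\binom\nu ke^{-\nu h(k/\nu)/2}.
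\end{equation}
Rescale the weights so that $\max_kv_k=1$, and put $\varphi(p)=\sum_ka_p(k)$.

\emph{Step 1: reduction to an even number of nodes.}
If $n$ is even, let $B=\{1,\dots,n\}$, $c=0\in\mathbb Z^B$ and $w_*=1$. If $n$ is odd, then at the cost of a factor $n$ in probability we may suppose that node $n$ has an even degree $l$. Let $B=\{1,\dots,n-1\}$. All $\binom\nu l$ neighbourhoods of node $n$ contribute equally, so we fix one, let $c\in\{0,1\}^B$ be its indicator, and put $w_*=\binom\nu lw_l$. In both cases $n'=|B|$ is even, and the degrees $d=(d_i)_{i\in B}$ account for the probability
\[
P(d)=\frac{w_*}Z\,\cN(d-c)\prod_{i\in B}w_{d_i}.
\]
For the sequence $d-c$, the quantities $\cN$ and $M$ and the density refer to $n'$ nodes.

There are at most $n^3$ choices of $l$ and of the density $p$ of $d-c$. It suffices to fix them and show that the non-tame graphs in this \emph{class} have negligible probability. If $p\in\{0,1\}$, the graphs are tame, as witnessed by $1/n$ or $1-1/n$. So we assume $p,q\ge n^{-2}$.

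For $p'\in(0,1)$ and $q'=1-p'$, define
\[
b_{i,p'}(k)=w_k\binom{n'-1}{k-c_i}p'^{\,(k-c_i)/2}q'^{\,(n'-1-k+c_i)/2}.
\]
Then
\begin{equation}\label{eq:b}
\frac{b_{i,p'}(k)}{a_{p'}(k)}=1,\qquad\frac{k}{\nu\sqrt{p'}},\qquad\text{or}\qquad\frac{\nu-k}{\nu\sqrt{q'}},
\end{equation}
according as $n$ is even, $n$ is odd and $c_i=1$, or $n$ is odd and $c_i=0$. For every $d$,
\begin{equation}\label{eq:Mb}
M(d-c)\prod_{i\in B}w_{d_i}\ge\prod_{i\in B}b_{i,p'}(d_i),
\end{equation}
with equality when $p'$ is the density of $d-c$.

\emph{Step 2: a rough lower bound on $Z$.}
Choose $k$ with $v_k=1$, so that $\log w_k=-\nu h(k/\nu)/2+O(\log n)$. If $nk$ is even, consider the $k$-regular graphs on $n$ nodes, and note that $w_*\le2^n$ because $v_l\le 1$. If $nk$ is odd, consider the graphs with $d_i=k$ for all $i\in B$.

In either case we are counting realizations of a sequence with even sum whose entries are admissible degrees in $\{k-1,k\}$. There are at least $\exp\{n^2h(k/\nu)/2-O(n\log n)\}$ of them. For $2\le k\le n-3$ this follows from \eqref{eq:LW} and \eqref{eq:binom}. For the other $k$ one realization suffices, and such a sequence is always graphical. Hence $Z\ge w_*e^{-O(n\log n)}$.

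Lemma \ref{lem:crude}, \eqref{eq:b} and \eqref{eq:Mb} now give $P(d)\le e^{O(n\log n)}\prod_{i\in B}a_p(d_i)$ in our class. There are at most $n^n$ sequences. So, if $C_0$ is large, we may discard with negligible probability all those that violate
\begin{equation}\label{eq:keep}
\prod_{i\in B}a_p(d_i)\ge e^{-C_0n\log n/2}.
\end{equation}
Since $a_p\le e^{-D_p/2}$, the remaining sequences satisfy (i). To prove (ii), we may assume that $V\ge n^{1/3}$ and that some sequence remains. Then $a_p(k_0)\ge n^{-O(1)}$ for some $k_0$. By \eqref{eq:a} and \eqref{eq:D}, $v_{k_0}\ge n^{-O(1)}$ and $|k_0-\mu|=O(\sqrt{V\log n})$.

\emph{Step 3: a precise lower bound on $Z$.}
Let $t=(1+\eps)\log n$. Let $k_-<\mu<k_+$ be the real solutions of $D_p(k)=t$, and put $p_\pm=k_\pm/\nu$. By \eqref{eq:D}, these solutions exist and $|k_\pm-\mu|=O(\sqrt{V\log n})$.

Let $p'\in\{p_-,p,p_+\}$. Then $D_{p'}(k_0)=O(\log n)$, so $\varphi(p')\ge n^{-O(1)}$. Since $a_{p'}\le e^{-D_{p'}/2}$, there is a constant $C$ such that the window
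\[
W=\{k:|k-\mu|\le C\sqrt{V\log n}\}
\]
carries all but a fraction $n^{-5}$ of the mass of $a_{p'}$.

Let $\sigma_i=1$, $\sqrt p$ or $\sqrt q$ in the three cases of \eqref{eq:b}. The ratio \eqref{eq:b} is $(1+o(1))\sigma_i$ on $W$ and $O(n\sigma_i)$ everywhere. So the total mass of $b_{i,p'}$ is
\begin{equation}\label{eq:mass}
|b_{i,p'}|=(1+o(1))\,\sigma_i\varphi(p'),
\end{equation}
and the distribution $\rho_{i,p'}=b_{i,p'}/|b_{i,p'}|$ gives $W$ probability $1-O(n^{-4})$.

Take independent $X_i\sim\rho_{i,p'}$ for $i\in B$. Each value of $c_i$ occurs an even number of times, so $\EE(-1)^{\sum(X_i-c_i)}\ge0$. With probability at least $1/2-o(1)$, therefore, $X-c$ has even sum and all $X_i$ lie in $W$. On this event \eqref{eq:LW} applies to $X-c$ with $\gamma=O(\log n)$. Summing \eqref{eq:Mb} over the event gives
\begin{equation}\label{eq:Z}
Z\ge w_*\,e^{-O(\log^2n)}\prod_{i\in B}|b_{i,p'}|,\qquad p'\in\{p_-,p,p_+\}.
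\end{equation}

\emph{Step 4: comparison with independent degrees.}
Let $d$ be in our class and satisfy \eqref{eq:keep}. By (i) and \eqref{eq:D}, Lemma \ref{lem:switch} applies to $d-c$. Its outliers satisfy $|d_i-\mu|>L/2$, and hence $D_p(d_i)\ge n^{\Omega(1)}$. For odd $n$, passing from $d_i$ successes in $\nu$ trials to $d_i-c_i$ successes in $\nu-1$ trials changes a binomial probability by a factor between $1/n$ and $n$. By \eqref{eq:binom}, it changes $D_p$ by $O(\log n)$.

Define $\tau_i(k)=\rho_{i,p}(k)e^{D_p(k)/4}$ if $|k-\mu|>L/2$, and $\tau_i(k)=\rho_{i,p}(k)$ otherwise. Lemma \ref{lem:switch} and \eqref{eq:Z} give
\begin{equation}\label{eq:compare}
P(d)\le e^{O(\log^2n)}\prod_{i\in B}\frac{|b_{i,p}|}{|b_{i,p'}|}\,\tau_i(d_i),\qquad p'\in\{p_-,p,p_+\}.
\end{equation}
We have $\tau_i(k)\le n^{O(1)}e^{-D_p(k)/4}$ for all $k$. Thus $\tau_i-\rho_{i,p}$ has negligible mass, and $\tau_i(D_p>\log^3n)\le e^{-\log^3n/5}$. By \eqref{eq:compare} with $p'=p$, the first condition in (ii) fails with negligible probability.

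If $\varphi(p_+)$ or $\varphi(p_-)$ exceeds $2\varphi(p)$, then \eqref{eq:mass} and \eqref{eq:compare} show that the whole class has negligible probability. Suppose that neither does. The function $D_p(k)-D_{p_+}(k)$ is affine and increasing in $k$, and equals $t$ at $k_+$. So $a_p(k)\le e^{-t/2}a_{p_+}(k)$ for $k\ge k_+$. Likewise $a_p(k)\le e^{-t/2}a_{p_-}(k)$ for $k\le k_-$. It follows that
\[
\tau_i(D_p>t)\le(4+o(1))e^{-t/2}+O(n^{-4})\le5n^{-(1+\eps)/2}.
\]
Let $y=n^{1/2-\eps/3}$. By the exponential Markov inequality, the product of the $\tau_i$ gives mass at most $\exp\{-y+10n^{(1-\eps)/2}+o(1)\}\le e^{-y/2}$ to the sequences with more than $y$ entries satisfying $D_p>t$. Applying \eqref{eq:compare} with $p'=p$ completes the proof.
\end{proof}

For each tame graph fix a number $p$ as in the definition, and call its angle the \emph{centre} of the graph. Give the other graphs an arbitrary centre. A degree $k$ is \emph{central} if $\theta_k\in[\eps,\pi/2-\eps]$.

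\begin{coro}\label{cor:tame}
A tame graph has
\begin{enumerate}
\item[(a)] at most $\sqrt{2(1+\eps)n\log n}+O(\sqrt n)$ distinct degrees;
\item[(b)] at most $2n^{1/2-\eps/3}$ nodes of central degree whose angle is at least $(1+\eps)r$ from the centre;
\item[(c)] $O(1)$ nodes of central degree whose angle is at least $2r\log n$ from the centre.
\end{enumerate}
\end{coro}

\begin{proof}
If $V\ge n^{1/3}$, then (a) follows from (ii) and the first bound in \eqref{eq:D}. Parts (b) and (c) follow from (ii), \eqref{eq:angle} and the monotonicity of $D_p(k)$ on each side of $\theta_k$.

If $V<n^{1/3}$, we may assume by symmetry that $p\le1/2$, so $\mu<2n^{1/3}$. Then $D_p(k)=\Omega(k\log n)$ for $k\ge\sqrt n$. By (i), the degrees that are at least $\sqrt n$ sum to $O(n)$. This implies all three statements.
\end{proof}

\section{A family of extremal $1$K models}

\paragraph{The exponential family form.}
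Fix a continuous, strictly positive probability density $f$ on $[0,\pi/2]$; estimates may now depend on $f$. Define binomial coefficients with non-integer arguments through the gamma function. Let $\PP_f$ be the $1$K model with weights
\begin{equation}\label{eq:w}
w_k=f(\theta_k)^{1/n}w_k^0,\qquad w_k^0=\frac12\binom{\nu/2}{k/2}\Big/\binom\nu k .
\end{equation}
From now on, $a_\theta$ and $\varphi$ denote the measure \eqref{eq:a} and its mass for the weights $w^0$:
\[
a_\theta(k)=\frac12\binom{\nu/2}{k/2}p^{k/2}q^{(\nu-k)/2},\qquad\varphi(p)=\sum_{k=0}^\nu a_\theta(k).
\]
We write $a_\theta^n$ for the product measure on sequences. The weights are chosen to make $\varphi$ almost constant, so that no angle away from the ends is preferred until the factor $f$ is introduced.

\paragraph{Calculating the normalizing constant.}
We begin with the properties of $a_\theta$.

\begin{lemma}\label{lem:a}
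The following hold uniformly in $\theta$.
\begin{enumerate}
\item[(a)] The even and the odd degrees each have $a_\theta$-mass at most $1/2$.
\item[(b)] With $\mu'=\min\{\mu,\nu-\mu\}$, we have $1-\varphi(p)=O(e^{-\mu'/2}/\sqrt{\mu'})$. If $\mu'$ stays bounded, then $\varphi(p)$ stays bounded away from $1$.
\item[(c)] $\Omega(n^{-1/2})\,e^{-D_p(k)/2}\le a_\theta(k)\le e^{-D_p(k)/2}$.
\item[(d)] If $V\to\infty$, then under $a_\theta/\varphi(p)$ the variable $(k-\mu)/\sqrt V$ converges to $N(0,2)$, together with its moments.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I_p$ be the regularized incomplete beta function. Put $T_0=1$, $T_{\nu+2}=0$, and $T_k=I_p(k/2,(\nu-k)/2+1)$ for $1\le k\le\nu+1$. Integration by parts gives $2a_\theta(k)=T_k-T_{k+2}$. Telescoping proves (a) and
\[
2(1-\varphi(p))=I_q(n/2,1/2)+I_p(n/2,1/2).
\]
Bounding $(1-x)^{-1/2}$ by $p^{-1/2}$ in the beta integral shows that the first term is $O(q^{n/2}/\sqrt{np})$. This term also equals $\PP(Y>p)$ for $Y\sim\mathrm{Beta}(1/2,n/2)$, and $nY$ converges in law to $\chi^2_1$. The second term is symmetric, so (b) follows.

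By Stirling's formula, $v_k$ has order $\sqrt{n/((k+1)(n-k))}$, and $v_k\le1$ by (a). So (c) follows from \eqref{eq:a}.

Finally,
\begin{equation}\label{eq:mgf}
\sum_ka_\theta(k)e^{tk}=(q+pe^{2t})^{\nu/2}\,\varphi\Big(\frac{pe^{2t}}{q+pe^{2t}}\Big).
\end{equation}
Take $t=z/\sqrt V$ with $z$ fixed. The first factor is $\exp\{\mu t+z^2+o(1)\}$, and the second tends to $1$ by (b). This proves (d).
\end{proof}

The inequality $\varphi\le1$ is a case of the neo-classical inequality \cite{HH}. The next proposition compares the degrees under $\PP_f$ with a mixture of iid sequences. Mixture representations of this kind are known for the Erd\H{o}s--R\'enyi model \cite{MW}, and auxiliary variables serve a similar purpose in the two-star model \cite{PN}. We need a relative error bound, because the events of interest have probability about $r$.

\begin{prop}\label{prop:mix}
There is a sequence $\xi_n\to0$ such that, for every $A\subseteq\{0,\dots,\nu\}^n$,
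\[
\PP_f(d(g)\in A)\ge(1-\xi_n)\int_0^{\pi/2}f(\theta)\,\big(2a_\theta^n(A)-1-\xi_n\big)_+\,d\theta .
\]
\end{prop}

\begin{proof}
We first define sets $S_\theta$ of typical sequences. If $\varphi(p)<1-n^{-1/2}$, let $S_\theta=\emptyset$. For the other $\theta$, Lemma \ref{lem:a}(b) shows that $V\to\infty$ uniformly. For them, put $z_i=(d_i-\mu)/\sqrt V$ and let $S_\theta$ consist of the sequences with
\[
\max_i|z_i|\le\log^2n,\qquad\Big|\frac1n\sum_iz_i\Big|\le\delta_n,\qquad\Big|\frac1n\sum_iz_i^2-2\Big|\le\delta_n .
\]
If $\delta_n\to0$ slowly enough, then $a^n_\theta(S_\theta^c)$ is negligible, uniformly in $\theta$. In the first case this holds because $\varphi(p)^n\le e^{-\sqrt n}$. In the second it follows from Lemma \ref{lem:a}(c) and (d), \eqref{eq:D}, and Hoeffding's inequality for the truncated variables. Put $S=\bigcup_\theta S_\theta$.

The factor $F(d)=\prod_if(\theta_{d_i})^{1/n}$ lies between $\min f$ and $\max f$, and equals $(1+o(1))f(\theta)$ on $S_\theta$. The contribution of $d$ to $Z$ is $F(d)\cN(d)\prod_iw^0_{d_i}$.

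\emph{Sequences outside $S$.}
We show that their total contribution is negligible. The empty and complete graphs contribute $O(2^{-n})$. Fix one of the other $O(n^2)$ densities $p$. A sequence $d\notin S$ of this density lies outside $S_\theta$, and $M(d)\prod_iw^0_{d_i}=a^n_\theta(d)$.

Suppose that $\min\{\mu,\nu-\mu\}\ge1$. By Lemmas \ref{lem:crude} and \ref{lem:a}(c), the sequences with $\sum_iD_p(d_i)>10n\log n$ contribute $O((2n)^nn^{-4n})$. Lemma \ref{lem:switch} applies to the others. Those without outliers contribute $O(a_\theta^n(S_\theta^c))$. Those with outliers contribute $O((1+\tau)^n-1)$, where $\tau=\sum_{|k-\mu|>L}e^{-3D_p(k)/8}$ is negligible by \eqref{eq:D}.

Suppose instead that $\mu<1$; the case $\nu-\mu<1$ is symmetric. Let $E=n\nu p/2<n/2$ be the number of edges. Counting pairings of half-edges gives
\[
\cN(d)\le\frac{(2E-1)!!}{\prod_id_i!}\le\frac{\sqrt2\,(2E/e)^E}{\prod_id_i!}\le4M(d)\prod_ie^{d_i^2/\nu}.
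\]
The last step uses $(n/\nu)^E\le e$, $q^{\binom n2-E}\ge e^{-E}$ and $\nu^k/k!\le\binom\nu ke^{k^2/\nu}$. Next, $e^{k^2/\nu}\le1+e^{2k}/\nu$ for $k\le\nu$. So \eqref{eq:mgf} gives $\sum_ka_\theta(k)e^{k^2/\nu}\le\varphi(p)+O(1/n)$. This is bounded away from $1$ by Lemma \ref{lem:a}(b), and the contribution is exponentially small.

\emph{Sequences in $S$.}
Let $d\in S$ have even sum $2E$ and density $p$. Then \eqref{eq:LW} applies with $\gamma=2+o(1)$. Both $E$ and $E'=\binom n2-E$ tend to infinity, so Stirling's formula gives
\[
\int_0^{\pi/2}\sin^{2E}\theta\,\cos^{2E'}\theta\,d\theta=(1+o(1))\frac{\sqrt\pi}{n}\,p^Eq^{E'} .
\]
Hence the contribution of $d$ to $Z$ is, uniformly,
\begin{equation}\label{eq:contr}
(1+o(1))\,K\,F(d)\int_0^{\pi/2}a^n_\theta(d)\,d\theta,\qquad K=\sqrt{2/\pi}\,e^{-3/4}\,n .
\end{equation}
By Lemma \ref{lem:a}(a), the sequences of even sum and those of odd sum each have $a_\theta^n$-mass at most $(1+2^{-n})/2$. Summing \eqref{eq:contr}, and using $F=(1+o(1))f(\theta)$ on $S_\theta$, we obtain $Z\le(1+o(1))K/2$.

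On the other hand, the sequences of even sum in $A\cap S_\theta$ have $a_\theta^n$-mass at least $a^n_\theta(A)-1/2-o(1)$. Summing \eqref{eq:contr} over the sequences of even sum in $A\cap S$ and dividing by $Z$ proves the claim.
\end{proof}

Let $\mu_0=2\log n-\frac12\log\log n$, and let $R$ be the interval of angles with $\min\{\mu,\nu-\mu\}\ge\mu_0$. By Lemma \ref{lem:a}(b), $\varphi(p)^n\to1$ uniformly on $R$.

\begin{coro}\label{cor:cover}
Let $J\subseteq R$ be an interval and $Q$ a set of degrees such that
\begin{equation}\label{eq:seen}
\sup_{\theta\in J}\sum_{k\in Q}e^{-na_\theta(k)}=o(1).
\end{equation}
Then a graph drawn from $\PP_f$ contains all the degrees in $Q$ with probability at least $(1-o(1))\int_Jf$. This holds, in particular, uniformly over all $J\subseteq R$ and $Q$ such that $D_p(k)\le(1-\eps)\log n$ for all $\theta\in J$ and $k\in Q$.
\end{coro}

\begin{proof}
The sequences that omit $k$ have $a^n_\theta$-mass at most $e^{-na_\theta(k)}$. Apply Proposition \ref{prop:mix} to the set of sequences that omit no element of $Q$. For the last statement, Lemma \ref{lem:a}(c) gives $na_\theta(k)=\Omega(n^{\eps/2})$.
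\end{proof}

\section{Estimation in the $1$K model}

\paragraph{Estimable parameters.}
The function $U$ of \eqref{eq:U} is the value of an allocation problem of the kind solved by Koopman \cite{Koo}.

\begin{lemma}\label{lem:U}
$U(\lambda)$ is the maximum of $\int_0^{\pi/2}(1-e^{-u(\theta)})\sin2\theta\,d\theta$ over all measurable $u\ge0$ with $\int u\le\lambda$. It is attained by a continuous function with integral $\lambda$.
\end{lemma}

\begin{proof}
Choose $\beta$ with $\int_0^\beta t\tan t\,dt=\lambda$. For each $\theta$, the expression $(1-e^{-u})\sin2\theta-u\cos\beta$ is maximized over $u\ge0$ at $u=\log_+(\sin2\theta/\cos\beta)$. This function has integral $\int_0^\beta\log(\cos t/\cos\beta)\,dt=\lambda$, so it is optimal. Its value is $\int_0^\beta(\cos t-\cos\beta)\,dt=\sin\beta-\beta\cos\beta$.
\end{proof}

\begin{theorem}\label{thm:count}
Let $m=m(n)\ge1$, and let $N_m$ be the number of distinct degrees in $m$ iid observations from the $1$K model. As $n\to\infty$,
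\[
\sup_\alpha\EE_\alpha N_m=(1+o(1))\,n\,U\Big(m\sqrt{2\log n/n}\Big).
\]
In particular, $\sup_\alpha\EE_\alpha N_1=(1+o(1))\sqrt{2n\log n}$.
\end{theorem}

\begin{proof}
Put $\lambda=2rm=m\sqrt{2\log n/n}$. By passing to subsequences, assume that $\lambda\to\lambda_0\in[0,\infty]$.

\emph{Upper bound.}
If $\lambda_0=\infty$, use $N_m\le n$ and $U(\lambda)\to1$. If $\lambda_0=0$, Proposition \ref{prop:tame} and Corollary \ref{cor:tame}(a) give $\EE_\alpha N_m\le m\EE_\alpha N_1\le(1+\eps)n\lambda$, and $U(\lambda)\sim\lambda$.

Let $0<\lambda_0<\infty$, so that $m\to\infty$ and $m=o(\sqrt n)$. Let $A\subseteq[0,\pi/2]$ be the set of angles at distance less than $(1+\eps)r$ from one of the $m$ centres. At most $\nu\int_A\sin2\theta\,d\theta+m$ degrees have their angle in $A$. If all the observations are tame, Corollary \ref{cor:tame}(b) shows that they contain only $o(n)$ other central degrees. At most $\eps n$ degrees are not central.

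Let $x(\theta)$ be the probability that one centre is at distance less than $(1+\eps)r$ from $\theta$. Then $\int mx(\theta)\,d\theta\le(1+\eps)\lambda$, and
\[
\PP_\alpha(\theta\in A)=1-(1-x(\theta))^m\le1-e^{-mx(\theta)}+1/m .
\]
Lemma \ref{lem:U} gives $\EE_\alpha N_m\le nU((1+\eps)\lambda)+\eps n+o(n)$. Since $\eps$ is arbitrary, the upper bound follows in every case.

\emph{Lower bound.}
For a central degree $k$, apply Corollary \ref{cor:cover} with $Q=\{k\}$ and $J=\{\theta:|\theta-\theta_k|\le(1-\eps)r\}$. Its hypothesis holds by \eqref{eq:angle}. Thus, uniformly in such $k$,
\[
\PP_f(n_k(g)>0)\ge(1-o(1))\,2(1-\eps)rf(\theta_k).
\]
If $0<\lambda_0<\infty$, summing over $k$ gives
\[
\liminf_n\frac{\EE_fN_m}{n}\ge\int_\eps^{\pi/2-\eps}\big(1-e^{-(1-\eps)\lambda_0f(\theta)}\big)\sin2\theta\,d\theta .
\]
Let $\eps\to0$, and let $\lambda_0f$ approach the maximizer in Lemma \ref{lem:U}. The case $\lambda_0=\infty$ follows by monotonicity in $m$. If $\lambda_0=0$, the same estimate gives
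\[
\liminf_n\frac{\EE_fN_m}{n\lambda}\ge(1-\eps)\int_\eps^{\pi/2-\eps}f(\theta)\sin2\theta\,d\theta .
\]
This is arbitrarily close to $1$ when $\eps$ is small and $f$ is concentrated near $\pi/4$.
\end{proof}

\paragraph{Existence of the maximum likelihood estimator.}
The MLE exists exactly when the sample average of $(n_0,\dots,n_\nu)$ lies in the relative interior of the convex hull of its possible values \cite{BN}. The vertices of this polytope are listed in \cite[Lemma 3]{SR}. They are the vertices of the simplex $\{x\ge0,\ \sum_kx_k=n\}$ for even $n$, and of its intersection with $\{\sum_{k\text{ even}}x_k\ge1\}$ for odd $n$. Consequently, the MLE exists only if every degree is observed. It does exist if every degree is observed and some observation has at least two nodes of even degree.

What remains is a version of the classical problem of covering by random arcs \cite{FK}. The additional difficulty is that the few degrees outside the arcs might fill the gaps.

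\begin{theorem}\label{thm:mle}
Fix $\delta\in(0,1)$ and let $m_*=\pi\sqrt{n\log n/32}$. Consider $m$ iid observations from the $1$K model, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $m\le(1-\delta)m_*$, then $\sup_\alpha\PP_\alpha(\text{the MLE exists})\to0$.
\item[(b)] If $m\ge(1+\delta)m_*$, then $\PP_{\alpha^*}(\text{the MLE exists})\to1$, where
\[
\alpha^*_k=\log\binom{(n-1)/2}{k/2}-\log\binom{n-1}{k},\qquad 0\le k\le n-1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eps=\delta/10$.

(a) By Proposition \ref{prop:tame}, all the observations are tame with probability $1-o(1)$. Divide $[\eps,\pi/2-\eps]$ into intervals of length $\eps r$, called \emph{cells}, and discard the remainder. Each cell contains the angles of $\Omega(\sqrt{n\log n})$ degrees. An observation \emph{hits} a cell if its centre is at distance less than $(1+\eps)r$ from the cell. It is \emph{near} the cell if this distance is less than $2r\log n$.

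One observation hits at most $(2+4\eps)/\eps$ cells. The probability of a hit, averaged over the cells, is therefore at most
\[
(1+o(1))\frac{(2+4\eps)r}{\pi/2-2\eps}\le(1+4\eps)\frac{4r}\pi .
\]
By Markov's inequality, at least a fraction $\eps/(1+5\eps)$ of the cells are hit with probability at most $x=(1+5\eps)4r/\pi$. Similarly, for all but a fraction $o(1)$ of the cells, the probability of being near is at most $r\log^2n$. So we can select $\Omega(1/r)$ cells that have both properties and are more than $4r$ apart. No observation hits two selected cells.

Let $Y$ be the number of selected cells that no observation hits. By \eqref{eq:mstar}, $mx\le\frac12(1-\eps)\log n$, so
\[
\EE Y\ge\Omega(1/r)(1-x)^m\ge n^{\eps/2-o(1)}.
\]
If two selected cells have hitting probabilities $x_1$ and $x_2$, both are missed with probability $(1-x_1-x_2)^m\le(1-x_1)^m(1-x_2)^m$. Hence $\operatorname{Var}Y\le\EE Y$, and $Y\ge n^{\eps/3}$ with probability $1-o(1)$.

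The number of observations near a selected cell is binomial with mean $O(\log^3n)$. By Chernoff's bound, with probability $1-o(1)$ it is at most $\log^4n$ for every selected cell. By Corollary \ref{cor:tame}(b), the observations near a missed selected cell then supply at most $2n^{1/2-\eps/3}\log^4n$ of its degrees, which is fewer than half of them.

By Corollary \ref{cor:tame}(c), each observation supplies only $O(1)$ degrees in total to the cells that it is not near. These $O(m)=O(\sqrt{n\log n})$ degrees can complete only $O(1)$ of the $Y$ missed cells. Some degree is therefore unobserved, and the MLE does not exist.

(b) By \eqref{eq:w}, $\PP_{\alpha^*}=\PP_f$ with $f=2/\pi$. We show that every degree is observed with probability $1-o(1)$. Divide $[0,\pi/2]$ into $O(1/r)$ cells of length at most $\eps r$. There are three ranges to consider.

1) \emph{Cells at distance at least $r\log n$ from both ends.} Let $J$ be the set of angles within $(1-\eps)r$ of every point of the cell. It lies in $R$ and has length at least $(2-3\eps)r$. By \eqref{eq:angle} and Corollary \ref{cor:cover}, one observation contains all the degrees of the cell with probability at least $(1-3\eps/2-o(1))4r/\pi$. By \eqref{eq:mstar}, the probability that no observation does so is at most $n^{-1/2-\eps}$. There are $O(\sqrt n)$ cells.

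2) \emph{Degrees in $[3\log n,\nu-3\log n]$ that belong to the other cells.} For a cell containing such degrees, let $J$ be the adjacent interval of length $r/2$ on the side facing $\pi/4$. Then $J\subseteq R$. By \eqref{eq:inner} and Corollary \ref{cor:cover}, one observation contains all these degrees of the cell with probability at least $(1-o(1))r/\pi$. The probability that none does is at most $n^{-1/8+o(1)}$. There are $O(\log n)$ such cells.

3) \emph{Degrees below $3\log n$.} Let $J\subseteq R$ be the set of angles with $\mu_0\le\mu\le\mu_0+\frac14\log\log n$. Its length has order $\log\log n/\sqrt{n\log n}$, so $m\int_Jf\to\infty$. By Corollary \ref{cor:cover}, it suffices to verify \eqref{eq:seen}.

Let $\theta\in J$. For $\log n\le k\le3\log n$ we have $D_p(k)=k\log(k/\mu)-k+\mu+o(1)\le\frac12\log n$, so $na_\theta(k)=\Omega(n^{1/4})$. For the smaller degrees, we have
\[
na_\theta(0)=\frac n2q^{\nu/2}\ge\frac13(\log n)^{1/8},\qquad
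\frac{a_\theta(k+2)}{a_\theta(k)}=\frac{(\nu-k)p}{(k+2)q}\ge\frac32\quad\text{for }k\le\log n,
\]
and $a_\theta(1)/a_\theta(0)$ has order $\sqrt\mu$. Thus $na_\theta(k)\ge\frac13(3/2)^{\lfloor k/2\rfloor}(\log n)^{1/8}$ for $k\le\log n$, and \eqref{eq:seen} holds. The degrees above $\nu-3\log n$ are handled by symmetry.

With probability $1-o(1)$, every degree is therefore observed, and by 3) some observation contains both the degrees $0$ and $2$. Hence the MLE exists.
\end{proof}

\paragraph{Discussion.}
Theorem \ref{thm:mle} places the best case of the $1$K model between the two networks allowed by its polytope and the exponentially many needed at $\alpha=0$. The parameter $\alpha^*$ attains this best case by making the edge density vary over almost all of $[0,1]$ from one observation to the next. Our results concern the existence of estimates. They do not address the accuracy of the MLE near the threshold, or the corresponding threshold for observations drawn from the $2$K model.

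\begin{thebibliography}{99}\small
\bibitem{BN} O. Barndorff-Nielsen. \emph{Information and Exponential Families in Statistical Theory}. Wiley, 1978.
\bibitem{BBS} K. Bogdan, M. Bosy and T. Skalski. Maximum likelihood estimation for discrete exponential families and random graphs. arXiv:1911.13143.
\bibitem{CD} S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. \emph{Ann. Statist.} 41, 2013.
\bibitem{CRSSS} \'E. Czabarka, J. Rauh, K. Sadeghi, T. Short and L. Sz\'ekely. On the number of non-zero elements of joint degree vectors. \emph{Electron. J. Combin.} 24, 2017.
\bibitem{FK} L. Flatto and A. G. Konheim. The random division of an interval and the random covering of a circle. \emph{SIAM Review} 4, 1962.
\bibitem{HH} K. Hara and M. Hino. Fractional order Taylor's series and the neo-classical inequality. \emph{Bull. London Math. Soc.} 42, 2010.
\bibitem{Koo} B. O. Koopman. The theory of search III: the optimum distribution of searching effort. \emph{Operations Research} 5, 1957.
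\bibitem{LW} A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. \emph{J. Eur. Math. Soc.} 26, 2024. Numbering as in arXiv:1702.08373.
\bibitem{MW} B. D. McKay and N. C. Wormald. The degree sequence of a random graph I: the models. \emph{Random Structures Algorithms} 11, 1997.
\bibitem{Muk} S. Mukherjee. Degeneracy in sparse ERGMs with functions of degrees as sufficient statistics. \emph{Bernoulli} 26, 2020.
\bibitem{PN} J. Park and M. E. J. Newman. Solution of the two-star model of a network. \emph{Phys. Rev. E} 70, 2004.
\bibitem{RPF} A. Rinaldo, S. Petrovi\'c and S. E. Fienberg. Maximum likelihood estimation in the $\beta$-model. \emph{Ann. Statist.} 41, 2013.
\bibitem{SR} K. Sadeghi and A. Rinaldo. Statistical models for degree distributions of networks. arXiv:1411.3825, 2014.
\end{thebibliography}

\end{document}
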